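\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem*{Assumption}{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\N{\mathbb{N}}
\def\Cc{\mathcal{C}}\def\Fc{\mathcal{F}}\def\Gc{\mathcal{G}}\def\Hc{\mathcal{H}}
\def\Kc{\mathcal{K}}\def\Lc{\mathcal{L}}\def\Mc{\mathcal{M}}\def\Pc{\mathcal{P}}
\def\Rc{\mathcal{R}}\def\Tc{\mathcal{T}}\def\one{\mathbf{1}}\def\eps{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\Step}[2]{\par\medskip\noindent\textsc{Step} #1. \emph{#2}}

\title{Viscosity solutions and Markov selections in\\ mean field optimal stopping with uncontrolled state}
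\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the optimal stopping of a McKean-Vlasov diffusion whose dynamics does not depend on the stopping time. For Lipschitz coefficients, Cosso and Perelli showed that an extended value function gives the Snell envelope and solves a variational inequality on $[0,T]\times\R^d\times\Pc_2(\R^d)$ in the viscosity sense. They left uniqueness open. We describe all continuous viscosity solutions of polynomial growth, assuming only that the coefficients are continuous with linear growth and that the rewards are continuous with polynomial growth. These solutions are exactly the continuous value functions of strong Markov selections of the extended dynamics. The flow of measures in a selection may be random, and an example shows that this cannot be avoided. We also identify the largest subsolution and the smallest supersolution of polynomial growth. In this growth class, comparison holds for all rewards if and only if the McKean-Vlasov equation has unique marginals and its decoupled equation is unique in law. This settles uniqueness in the Lipschitz case. Strong well-posedness of the McKean-Vlasov equation alone does not suffice for comparison.
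\end{abstract}

\section{Introduction}

This paper concerns the optimal stopping of the McKean-Vlasov diffusion
\begin{equation}\label{MKV}
dX_s=b(s,X_s,\P_{X_s})ds+\sigma(s,X_s,\P_{X_s})dW_s,\quad s\in[t,T],\qquad X_t=\xi,
\end{equation}
where $W$ is a Brownian motion and $\xi$ has law $\mu\in\Pc_2(\R^d)$. One maximizes over stopping times $\tau$ the reward
\[
\E\bigg[\int_t^\tau f(s,X_s,\P_{X_s})ds+g(X_\tau)\bigg].
\]
For Lipschitz coefficients, Cosso and Perelli \cite{CP} solve this problem by means of the decoupled equation
\begin{equation}\label{DEC}
dX_s=b(s,X_s,\P^{t,\mu}_s)ds+\sigma(s,X_s,\P^{t,\mu}_s)dW_s,\quad s\in[t,T],\qquad X_t=x,
\end{equation}
in which $\P^{t,\mu}$ is the flow of marginals of \eqref{MKV}. Stopping the pair $(X_s,\P^{t,\mu}_s)$ defines the extended value function $\tilde V(t,x,\mu)$. They prove that $\tilde V$ represents the Snell envelope and satisfies a dynamic programming principle \cite[Theorems 3.1, 4.1, 5.1]{CP}. For data continuous in time, they deduce \cite[Theorem 6.1]{CP} that $\tilde V$ is a viscosity solution of
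\begin{equation}\label{HJB}
\begin{cases}
\max\{\partial_tu+\Lc_tu+f,\ g-u\}=0&\text{on }[0,T)\times\R^d\times\Pc_2(\R^d),\\
u=g&\text{on }\{T\}\times\R^d\times\Pc_2(\R^d),
\end{cases}
\end{equation}
where $\Lc_t$ is the generator of the pair. They leave uniqueness for \eqref{HJB} open.

Our main result is a converse to theirs, and it holds even when \eqref{MKV} is ill-posed. We assume only that $b,\sigma$ are continuous with linear growth and that $f,g$ are continuous with polynomial growth. The diffusion may degenerate. All sub- and supersolutions are required to have polynomial growth. We prove that for a continuous function $u$ (Theorem \ref{T:main})
\[
u\text{ is a viscosity solution of \eqref{HJB}}\quad\Longleftrightarrow\quad u\text{ is the value function of a Markov selection.}
\]
A Markov selection assigns to each $(t,x,\mu)$ a weak solution $(X_s,\nu_s)$ of the extended dynamics, in such a way that the strong Markov property holds. Each path of $\nu$ is the flow of marginals of a weak solution of \eqref{MKV}. Along the selection that we construct, the Snell envelope is
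\[
u(s,X_s,\nu_s)+\int_t^sf(r,X_r,\nu_r)dr,
\]
and it is optimal to stop when $u=g$. The flow $\nu$ has to be allowed to be random. Indeed, for coefficients that are H\"older continuous in the measure, \eqref{HJB} can have a continuum of bounded continuous solutions that no deterministic flow represents (Proposition \ref{P:random}).

We also show that the largest subsolution and the smallest supersolution are the largest and the smallest stopping value over all weak solutions of the extended dynamics (Theorem \ref{T:extremal}). This leads to an exact criterion (Theorem \ref{T:unique}):
\[
\text{comparison holds for all }f,g\quad\Longleftrightarrow\quad
\begin{cases}\text{\eqref{MKV} has unique marginals, and}\\ \text{\eqref{DEC} is unique in law,}\end{cases}
\]
both for all initial data. The same condition is necessary and sufficient for a single function to represent the Snell envelope along all weak solutions of the extended dynamics, for all $f,g$. In particular, under the assumptions of \cite[Theorem 6.1]{CP}, $\tilde V$ is the only viscosity solution of polynomial growth (Corollary \ref{C:lip}). The condition on \eqref{DEC} cannot be dropped: \eqref{MKV} can be strongly well-posed while \eqref{HJB} has no continuous solution of polynomial growth (Proposition \ref{P:dec}).

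\medskip
Comparison theorems on the Wasserstein space usually rest on finite-dimensional approximation or on doubling of variables, and need quantitative regularity of the coefficients; see \cite{CGKPR} and the recent papers \cite{BEHZ,BL}. Problems in which stopping changes the law lead to different equations, treated in \cite{TTZ,CJS}. Obstacle problems on the same space as \eqref{HJB} appear in \cite{BCCH,Qian}, and Li \cite{Li} proves uniqueness for a related equation on $[0,T]\times\R^d$ with a fixed flow.

The closest earlier work links viscosity solutions to martingale problems. For linear equations, Bayraktar and S\^{\i}rbu \cite{BS} and Costantini and Kurtz \cite{CK} show that comparison implies uniqueness in law. The latter authors work on a Polish space and use the extremal values over all solutions as sub- and supersolutions. Section \ref{S:DPP} and the necessity part of Theorem \ref{T:unique} follow their idea. Results in the opposite direction are known as optimality principles; see \cite{Ces} and, without any uniqueness assumption, the finite-dimensional work of Park, Criens and Park \cite{PCP}. Our construction uses a separation argument, as in the existence theorem \cite[Theorem 4.5.4]{EK} and the duality method of \cite{FV}. It ends with Krylov's selection procedure \cite{Kry,SV}. What we add is the treatment of the obstacle on a space that is not locally compact, and the realization of both viscosity inequalities by one Markov family.

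\medskip
Section \ref{S:problem} sets up the problem in weak form. Section \ref{S:DPP} passes from value functions to viscosity solutions, and Section \ref{S:extremal} builds state processes from sub- and supersolutions. The main theorem is proved in Section \ref{S:Snell}. Section \ref{S:unique} contains the uniqueness criterion and the two examples.

\section{The extended optimal stopping problem in weak form}\label{S:problem}

\textbf{Framework.} Let $E=[0,T]\times\R^d\times\Pc_2(\R^d)$, where $\Pc_2(\R^d)$ carries the $2$-Wasserstein distance, and let $E_T$ be the subset where $t=T$. We write $z=(t,x,\mu)$, $\mu(\psi)=\int\psi\,d\mu$, $\|\mu\|_2^2=\mu(|\cdot|^2)$ and
\[
\rho(z)=1+|x|^2+\|\mu\|_2^2 .
\]
A function $w$ on $E$ has polynomial growth if $|w|\le C\rho^p$ for some $C$ and some integer $p\ge1$. Recall that convergence in $\Pc_2(\R^d)$ means weak convergence together with convergence of second moments. A subset is relatively compact if and only if its second moments are uniformly integrable. The following are standing assumptions.

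\begin{Assumption}[\textbf{A}$_{b,\sigma}$]
The maps $b\colon E\to\R^d$ and $\sigma\colon E\to\R^{d\times m}$ are continuous, and $|b|^2+|\sigma|^2\le K\rho$ for some $K$.
\end{Assumption}
\begin{Assumption}[\textbf{A}$_{f,g}$]
The maps $f,g\colon E\to\R$ are continuous with polynomial growth.
\end{Assumption}

\begin{Remark}
The hypotheses of \cite[Theorem 6.1]{CP} imply these assumptions. The earlier theorems of \cite{CP} also allow data that are only measurable in time, which we do not. The measure argument of $g$ will be the flow of measures at the stopping time, not the law of the stopped state.
\end{Remark}

\noindent\textbf{Test functions.} Let $\Hc$ be the set of $\psi\in C^2(\R^d)$ with bounded second derivatives, and put
\[
L_{t,\mu}\psi(y)=\langle b(t,y,\mu),\nabla\psi(y)\rangle+\tfrac12\mathrm{tr}\big(\sigma\sigma^T(t,y,\mu)\nabla^2\psi(y)\big).
\]
Let $\Cc$ be the algebra of functions $\varphi(z)=\Phi(t,x,\mu(\psi^1),\dots,\mu(\psi^k))$ with $\psi^i\in\Hc$ and $\Phi=\Phi(t,x,r)\in C^\infty(\R^{1+d+k})$. On $\Cc$, the operator $A=\partial_t+\Lc_t$ of \eqref{HJB} is
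\[
A\varphi(z)=\partial_t\Phi+\langle b(z),\partial_x\Phi\rangle+\tfrac12\mathrm{tr}\big(\sigma\sigma^T(z)\partial_x^2\Phi\big)+\sum_{i=1}^k\partial_{r_i}\Phi\ \mu(L_{t,\mu}\psi^i).
\]
The function $A\varphi$ is continuous, because $L_{t,\mu}\psi^i(y)$ is jointly continuous and bounded by $C\rho(t,y,\mu)$. With $\Gamma\varphi=|\sigma^T\partial_x\varphi|^2$, we have for smooth $F$
\begin{equation}\label{chain}
A(F(\varphi))=F'(\varphi)A\varphi+\tfrac12F''(\varphi)\Gamma\varphi .
\end{equation}
Moreover,
\begin{equation}\label{maxpr}
A\varphi(z)\ge0\quad\text{if $\varphi\in\Cc$ has a global minimum at }z\notin E_T.
\end{equation}
This is clear for the terms in $(t,x)$. For the last term, let $H=\sum_i\partial_{r_i}\Phi\,\psi^i$, with the derivatives evaluated at $z$. Differentiating along $(1-\eps)\mu+\eps\delta_y$ gives $H(y)\ge\mu(H)$ for all $y$. So $\mu$ is carried by the minimum points of $H$, where $L_{t,\mu}H\ge0$.

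We need a countable subfamily of $\Cc$. Let $\psi_1(y)=|y|^2$. Choose $\psi_2,\psi_3,\ldots\in C_c^\infty(\R^d)$ so that each function in $C_c^\infty(\R^d)$ is a $C^2$-limit of some of them, with supports in a fixed compact set. The \emph{coordinates} $t,x_1,\dots,x_d,\mu(\psi_1),\mu(\psi_2),\dots$ generate the topology of $E$. For each $k\ge1$ and each ball of $\R^{1+d+k}$ with rational centre and radius, fix a smooth $[0,1]$-valued function that equals $1$ on the ball and vanishes outside the doubled ball. Its composition with the first $1+d+k$ coordinates is called a \emph{cutoff}. If $U$ is a neighbourhood of $z$, some cutoff equals $1$ near $z$ and vanishes outside $U$.

Let $\Cc_0=\{\varphi_1,\varphi_2,\dots\}$ consist of the products of a cutoff and a monomial in the coordinates. These functions separate points. Since $\rho$ is bounded on the support of a cutoff, $\varphi_j$, $A\varphi_j$ and $\Gamma\varphi_j$ are bounded.

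Finally, let $\chi_R(y)=|y|^2\zeta_0(|y|/R)$, where $\zeta_0$ is smooth, $[0,1]$-valued, zero on $[0,1]$ and one on $[2,\infty)$. With $C$ independent of $R$,
\begin{equation}\label{chi}
|L_{t,\mu}\chi_R(y)|\le C\big(1+|y|^2+\|\mu\|_2^2\big)\one_{\{|y|\ge R\}}.
\end{equation}
The next lemma takes the place of local compactness.

\begin{Lemma}\label{L:Lyap}
Let $p\ge1$ be an integer and $B\subset E$ compact. There is a nondecreasing sequence $(\Lambda_n)_{n\ge0}\subset\Cc$, with $\Lambda_0=e^{c(T-t)}\rho^{2p}$ and $c>0$ independent of $B$, such that:
\begin{enumerate}[\upshape(i)]
\item $A\Lambda_n\le-\Lambda_n$ for all $n$, and $\sup_n\sup_B\Lambda_n<\infty$;
\item for each $\lambda>0$, the set $\{\sup_n\Lambda_n\le\lambda\}$ is compact, and $\bigcup_nB_n$ is relatively compact whenever each $B_n$ is a finite subset of $\{\Lambda_n\le\lambda\}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
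Choose $R_1\ge1$ and $R_{i+1}\ge2R_i$ so that $\mu(\chi_{R_i})\le2^{-i}$ on $B$. Put
\[
\Psi_n(y)=|y|^2+\sum_{i\le n}\chi_{R_i}(y),\qquad N_n(y)=\#\{i\le n:R_i\le|y|\},\qquad \rho_n(z)=1+|x|^2+\mu(\Psi_n).
\]
All but at most one of the indices counted by $N_n(y)$ satisfy $\chi_{R_i}(y)=|y|^2$. Hence $N_n\le N_n|y|^2\le\Psi_n$. Both $N_n$ and $|y|^2$ are nondecreasing functions of $|y|$, so Chebyshev's association inequality gives $\mu(N_n)\|\mu\|_2^2\le\mu(\Psi_n)$. By \eqref{chi}, $A\rho_n\le C\rho_n$ with $C$ independent of $n$ and $B$. Also $\Gamma\rho_n\le C\rho_n^2$. By \eqref{chain}, $\Lambda_n=e^{c(T-t)}\rho_n^{2p}$ satisfies (i) for large $c$. Property (ii) follows from $\rho\le\Lambda_n$ and
\[
\int_{|y|\ge R_i}|y|^2\mu(dy)\le\Lambda_n(z)/i\qquad\text{for }n\ge i.\qedhere
\]
\end{proof}

\noindent\textbf{State processes and their properties.}

\begin{Definition}
A state process on $[t,T]$ is a continuous adapted $E$-valued process $Z_s=(s,X_s,\nu_s)$, together with its filtered probability space $(\Omega,\Fc,(\Fc_s),\P)$, such that:
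\begin{enumerate}[\upshape(a)]
\item a.s., $\nu_s(\psi)=\nu_t(\psi)+\int_t^s\nu_r(L_{r,\nu_r}\psi)dr$ for all $s\in[t,T]$ and $\psi\in C_c^\infty(\R^d)$;
\item $X_s-X_t-\int_t^sb(Z_r)dr$ is a local martingale with quadratic variation $\int_t^s\sigma\sigma^T(Z_r)dr$.
\end{enumerate}
We write $Z\in\Rc(z)$ if $Z_t=z$ a.s. The stopping times with values in $[s,T]$ form the set $\Tc_{s,T}$.
\end{Definition}

\begin{Remark}\label{R:super}
Weak solutions of \eqref{MKV} are required to satisfy $\E\sup_s|X_s|^2<\infty$. Their marginals satisfy the equation in \textup{(a)}. Conversely, by the superposition principle \cite[Theorem 2.5]{Tre}, a weakly continuous probability solution of a Fokker-Planck equation, whose coefficients are integrable against it in space and time, is the flow of marginals of a solution of the martingale problem. So \textup{(a)} says that almost every path of $\nu$ is the flow of marginals of a weak solution of \eqref{MKV}. The classes $\Rc(z)$ are nonempty; Remark \ref{R:exist} proves this independently of Section \ref{S:DPP}.
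\end{Remark}

For $\varphi\in\Cc$ put $M^\varphi_s=\varphi(Z_s)-\varphi(Z_t)-\int_t^sA\varphi(Z_r)dr$.

\begin{Lemma}\label{L:mart}
Let $(Z_s)_{s\in[t,T]}$ be continuous, adapted and $E$-valued, and let the time coordinate of $Z_t$ be $t$. Then $Z$ is a state process if and only if $M^\varphi$ is a martingale for every $\varphi\in\Cc_0$. In this case $M^\varphi$ is a local martingale for every $\varphi\in\Cc$. If $Z\in\Rc(z)$, then for every integer $p\ge1$
\begin{equation}\label{mom}
\E\sup_{s\in[t,T]}\rho(Z_s)^p\le C_p\,\rho(z)^p .
\end{equation}
\end{Lemma}
\begin{proof}
For a state process, (a) extends to $\psi\in\Hc$ by truncation, mollification and dominated convergence. By the finite-dimensional It\^o formula, $M^\varphi$ is then a local martingale. It is bounded if $\varphi\in\Cc_0$.

Conversely, localization with the cutoffs of large balls shows that $M^\pi$ is a local martingale for every monomial $\pi$. For two coordinates $\pi,\pi'$, integration by parts gives
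\[
d\langle M^\pi,M^{\pi'}\rangle_s=\big(A(\pi\pi')-\pi A\pi'-\pi'A\pi\big)(Z_s)ds.
\]
The density is $(\sigma\sigma^T)_{ij}$ for the pair $x_i,x_j$, and zero for all other pairs. This gives (b). It also gives $M^\pi=0$ for $\pi=t$ and $\pi=\mu(\psi_i)$. So the time coordinate of $Z_s$ is $s$, and (a) holds.

Lastly, $\Lambda_0(Z)$ is a nonnegative supermartingale, so $\P(\sup_s\Lambda_0(Z_s)>\lambda^2)\le\Lambda_0(z)/\lambda^2$. Integration in $\lambda$ gives $\E\sup_s\Lambda_0(Z_s)^{1/2}\le2\Lambda_0(z)^{1/2}$, which is \eqref{mom}.
\end{proof}

We extend state processes by $Z_s=Z_t$ for $s<t$. Let $\Omega^*=C([0,T];E)$, with canonical process again denoted by $Z$ and canonical filtration $(\Fc^*_s)$. Let $\Pi(z)$ be the set of laws on $\Omega^*$ of the elements of $\Rc(z)$. By Lemma \ref{L:mart}, the canonical process under any $P\in\Pi(z)$ belongs to $\Rc(z)$. Put $Q=(\mathbb Q\cap[0,T])\cup\{T\}$.

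\begin{Lemma}\label{L:cond}
Let $Z$ be a state process on $[t,T]$ and let $\theta\le\tau$ belong to $\Tc_{t,T}$. Give $\Omega^*\times[0,T]$ the smallest filtration for which the first component is adapted and the second is a stopping time. For a.e.\ $\omega$, under the regular conditional law of $(Z_{\cdot\vee\theta},\tau)$ given $\Fc_\theta$, the first component belongs to $\Rc(Z_\theta(\omega))$.
\end{Lemma}
\begin{proof}
Let $q<q'$ be in $Q$, let $\varphi\in\Cc_0$, and let $B$ range over a countable algebra generating the $\sigma$-field of $\Omega^*\times[0,T]$ at time $q$. Then
\[
\E\big[(M^\varphi_{q'}-M^\varphi_q)\,\one_B(Z_{\cdot\vee\theta},\tau)\,\one_{\{\theta\le q\}}\,\big|\,\Fc_\theta\big]=0 .
\]
Outside one null set, all these identities hold for the conditional law, and this law starts from $Z_\theta(\omega)$. Continuity gives the martingale property at all times after $\theta(\omega)$. Now apply Lemma \ref{L:mart}.
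\end{proof}

A family of nonempty sets $\Kc(z)\subset\Pi(z)$, $z\in E$, is \emph{stable under conditioning} if, for every $P\in\Kc(z)$ and every canonical $\theta\in\Tc_{t,T}$, the conditional law of $Z_{\cdot\vee\theta}$ given $\Fc^*_\theta$ lies in $\Kc(Z_\theta)$, $P$-a.s. By Lemma \ref{L:cond}, $\Pi$ has this property.

\begin{Definition}
A Markov selection is a Borel map $z\mapsto P_z\in\Pi(z)$ such that the family of singletons $\{P_z\}$ is stable under conditioning. This is the strong Markov property.
\end{Definition}

Fix nonnegative bounded Lipschitz functions $F_1,F_2,\dots$ on $E$ that determine weak convergence of finite measures. Put $J_k(z,P)=\E^P\int_t^TF_k(Z_s)ds$. The following argument is classical \cite[Theorem 6.2.3]{SV}.

\begin{Lemma}\label{L:marg}
Let $\Kc$ be stable under conditioning. Suppose there are Borel functions $v_k$ such that $J_k(z,P)=v_k(z)$ for all $k$, $z$ and $P\in\Kc(z)$. Then each $\Kc(z)$ is a singleton.
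\end{Lemma}
\begin{proof}
The numbers $v_k(z)$ determine the measure $\E^P\int_t^T\delta_{Z_s}ds$. Time is a coordinate and paths are continuous, so they determine the law $\pi_s(z)$ of each $Z_s$, in a Borel way. For $t\le s<s'$, stability shows that the conditional law of $Z_{s'}$ given $\Fc^*_s$ is $\pi_{s'}(Z_s)$. This fixes the finite-dimensional distributions.
\end{proof}

\noindent\textbf{Reward and value functions.} For a state process on $[t,T]$ and a function $w$ on $E$, put
\[
Y^w_s=\int_t^sf(Z_r)dr+w(Z_s).
\]
The gain process is $Y^g$. Define
\[
S(Z)=\sup_{\tau\in\Tc_{t,T}}\E[Y^g_\tau],\qquad \overline V(z)=\sup_{Z\in\Rc(z)}S(Z),\qquad \underline V(z)=\inf_{Z\in\Rc(z)}S(Z).
\]
The \emph{value function of a Markov selection} $\mathbf P=(P_z)$ is $V_{\mathbf P}(z)=\sup_\tau\E^{P_z}[Y^g_\tau]$, where $\tau$ ranges over the canonical stopping times in $[t,T]$. If $|f|+|g|\le C\rho^p$, then by \eqref{mom} the three value functions are also bounded by a multiple of $\rho^p$.

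\section{Dynamic programming and Hamilton-Jacobi-Bellman equation}\label{S:DPP}

\begin{Definition}\label{D:visc}
An upper (resp.\ lower) semicontinuous function $u\colon E\to\R$ of polynomial growth is a viscosity subsolution (resp.\ supersolution) of \eqref{HJB} if $u\le g$ (resp.\ $u\ge g$) on $E_T$, and
\[
\max\{A\varphi+f,\ g-u\}(z)\ge0\quad(\text{resp.}\le0)
\]
whenever $\varphi\in\Cc$ and $u-\varphi$ has a global maximum (resp.\ minimum) at $z\notin E_T$. A viscosity solution is a function that is both; in particular, it is continuous.
\end{Definition}

We write $w^*$ and $w_*$ for the upper and lower semicontinuous envelopes of $w$.

\begin{Theorem}\label{T:direct}
The function $\overline V^{\,*}$ is a subsolution and $\underline V_{\,*}$ is a supersolution. For every Markov selection $\mathbf P$, the function $(V_{\mathbf P})^*$ is a subsolution and $(V_{\mathbf P})_*$ is a supersolution.
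\end{Theorem}

\begin{Remark}\label{R:test}
The class $\Cc$ is contained in the class of test functions of \cite{CP}. So a solution in the sense of \cite{CP} with polynomial growth is a solution in our sense. In the other direction, the proof of Theorem \ref{T:direct} applies to any test function such that $\varphi$ and $A\varphi$ are continuous and $M^\varphi$ is a local martingale along the state processes involved. For deterministic flows, the last property is the It\^o formula used in \cite{CP}.
\end{Remark}

We prove both statements at once. In the first case let $\Mc(z)=\Rc(z)$, $V^+=\overline V$ and $V^-=\underline V$. In the second let $\Mc(z)$ consist of the canonical process under $P_z$, and let $V^\pm=V_{\mathbf P}$. For the rest of this section, $u=(V^+)^*$ and $v=(V^-)_*$.

\begin{Lemma}\label{L:DPP}
For $Z\in\Mc(z)$ and $\theta\in\Tc_{t,T}$,
\[
\E[Y^v_\theta]\ \le\ S(Z)\ \le\ \sup_{\tau\in\Tc_{t,T}}\E\big[Y^g_\tau\one_{\{\tau<\theta\}}+Y^u_\theta\one_{\{\tau\ge\theta\}}\big].
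\]
\end{Lemma}
\begin{proof}
The upper bound follows from $\E[Y^g_{\tau\vee\theta}|\Fc_\theta]\le Y^u_\theta$. In the first case this comes from Lemma \ref{L:cond}. In the second it comes from the strong Markov property: once the path up to $\theta$ is fixed, $\tau\vee\theta$ is a canonical stopping time of $Z_{\cdot\vee\theta}$.

For the lower bound, fix for each $q\in Q$ a countable algebra generating $\Fc^*_q$. Let $(\tau_i)$ enumerate the stopping times $\min\{q\in Q':\omega\in B_q\}\wedge T$, where $Q'\subset Q$ is finite and $B_q$ lies in the algebra at time $q$. Under any law on $\Omega^*$, every canonical stopping time is a limit in probability of such times. Hence the times $\tau_i'=\tau_i(Z_{\cdot\vee\theta})\vee\theta\in\Tc_{t,T}$ suffice to compute the stopping value of the conditional law of $Z_{\cdot\vee\theta}$ given $\Fc_\theta$. This value is at least $V^-(Z_\theta)$, so $\sup_i\E[Y^g_{\tau_i'}|\Fc_\theta]\ge Y^v_\theta$. Let $I$ be the first index for which the conditional expectation exceeds $Y^v_\theta-\eps$. Then $\tau'_I$ is a stopping time, and $\E[Y^g_{\tau_I'}]\ge\E[Y^v_\theta]-\eps$.
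\end{proof}

\begin{proof}[Proof of Theorem \ref{T:direct}]
Let $U$ be an open neighbourhood of $z$, and let $\zeta$ be a cutoff that equals $1$ near $z$ and vanishes outside $U$. For $z'=(t',x',\mu')$ near $z$ and $Z\in\Mc(z')$, let $\theta$ be the minimum of $T$ and the exit time from $U$. Then
\begin{equation}\label{exit}
\P(Z_\theta\notin U)\le\E[1-\zeta(Z_\theta)]\le\|A\zeta\|_\infty\,\E[\theta-t'].
\end{equation}
If $U\cap E_T=\emptyset$, the left side is $1$. In that case $\E[\theta-t']\ge c_U>0$, uniformly in $z'$ and $Z$.

\Step{1}{Obstacle and terminal condition.} Immediate stopping gives $v\ge g$ on $E$. Let $z\in E_T$, and choose $U$ so that $g\le g(z)+\eps$ on $U$. By \eqref{exit}, \eqref{mom} and the Cauchy-Schwarz inequality, $V^+(z')\le g(z)+\eps+C(T-t')^{1/2}$ for $z'$ near $z$. Hence $u(z)\le g(z)$.

\Step{2}{Subsolution property.} Let $u\le\varphi$, with equality at $z\notin E_T$, and suppose that the required inequality fails. Choose $\eps>0$ and $U$ disjoint from $E_T$ so that $A\varphi+f\le-\eps$ and $g\le\varphi-\eps T$ on $U$, and so that $\varphi$ and $A\varphi$ are bounded on $U$. Lemmas \ref{L:DPP} and \ref{L:mart} give
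\[
S(Z)\le\varphi(z')-\eps\inf_\tau\E\big[\tau\wedge\theta-t'+T\one_{\{\tau<\theta\}}\big]\le\varphi(z')-\eps\,\E[\theta-t'].
\]
Thus $V^+\le\varphi-\eps c_U$ near $z$, which contradicts $u(z)=\varphi(z)$.

\Step{3}{Supersolution property.} Let $v\ge\varphi$, with equality at $z\notin E_T$. Suppose that $A\varphi+f\ge\eps$ on a small neighbourhood $U$. Then $S(Z)\ge\E[Y^\varphi_\theta]\ge\varphi(z')+\eps c_U$. This contradicts $v(z)=\varphi(z)$.
\end{proof}

\section{Extremal viscosity sub- and supersolutions}\label{S:extremal}

\begin{Theorem}\label{T:extremal}
Let $z_0\in E$.
\begin{enumerate}[\upshape(i)]
\item If $u$ is a subsolution, then $u(z_0)\le S(Z)$ for some $Z\in\Rc(z_0)$.
\item If $v$ is a supersolution, then $v(z_0)\ge S(Z)$ for some $Z\in\Rc(z_0)$. In particular $v\ge g$.
\end{enumerate}
Consequently, $\overline V$ is the largest subsolution and $\underline V$ is the smallest supersolution. The supremum and the infimum that define them are attained.
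\end{Theorem}

The state processes will be limits of chains with finitely many values. We prepare the construction with three lemmas. The first is a variational principle in the spirit of \cite{BP}, whose perturbation is linear in the measure.

\begin{Lemma}\label{L:var}
Let $w\colon E\to\R$ be upper semicontinuous, with $w\le C-c\rho$ for some $c>0$. For every $\eps>0$ there is $\ell\in\Cc$ such that $0\le\ell\le\eps\rho$, $|A\ell|\le\eps\rho$, and $w-\ell$ attains its maximum.
\end{Lemma}
\begin{proof}
Put $\ell_R(z)=\mu(\chi_R)$. By \eqref{chi}, $\ell_R+|A\ell_R|\le C_0\rho$ for all $R$. Let $\eps_i=2^{-i}\eps/C_0$ and $w_0=w$. For $i\ge1$, choose $z_i$ with $w_{i-1}(z_i)\ge\sup w_{i-1}-4^{-i}$. Then choose $R_i\ge i$ so large that $\eps_i\ell_{R_i}(z_l)\le4^{-i}$ for all $l\le i$, and set $w_i=w_{i-1}-\eps_i\ell_{R_i}$.

The function $\psi=\sum_i\eps_i\chi_{R_i}$ belongs to $\Hc$, and $\ell(z)=\mu(\psi)$ satisfies the stated bounds. With $w_\infty=w-\ell$,
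\[
w_\infty(z_i)\ge\sup w_{i-1}-3\cdot4^{-i}\ge\sup w_\infty-3\cdot4^{-i}.
\]
So $(z_i)$ is a maximizing sequence for $w_\infty$, and $\rho(z_i)$ is bounded. For $l>i$, the same inequalities give
\[
\eps_i\ell_{R_i}(z_l)\le w_{i-1}(z_l)-w_\infty(z_l)\le6\cdot4^{-i}.
\]
Hence $\sup_l\ell_{R_i}(z_l)\to0$ as $i\to\infty$, and $(z_l)$ is relatively compact. Any limit point maximizes $w_\infty$.
\end{proof}

\noindent\textbf{Approximating chains.} Fix $z_0=(t_0,x_0,\mu_0)$ with $t_0<T$; the case $t_0=T$ is trivial throughout. Fix $p$ so that $f$, $g$ and the sub- or supersolution at hand are bounded by a multiple of $\rho^p$. Take $\Lambda_n$ from Lemma \ref{L:Lyap} with $B=\{z_0\}$. For $n\ge1$ put
\[
h=(T-t_0)/n,\qquad\delta=e^{-n},\qquad [s]=\lfloor(s-t_0)/h\rfloor,\qquad e_n(z)=e^{\sqrt n\,(t-T)}.
\]
An \emph{$n$-step from $z$} is a finitely supported probability $\eta(dz',da)$ on $E\times\{0,1\}$ such that
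\begin{equation}\label{step}
\int\Lambda_n(z')\,d\eta\le\Lambda_n(z)+\delta,\qquad
\bigg|\int\big(\phi(z')-ha\,A\phi(z')\big)d\eta-\phi(z)\bigg|\le\delta,
\end{equation}
for $\phi=e_n$ and for $\phi=(\varphi_j-\varphi_j(z))^l$ with $j\le n$, $l\in\{1,2,4\}$. The $n$-steps from $z$ form a convex set.

\begin{Lemma}\label{L:step}
Let $w$ be upper semicontinuous and $f_0$ continuous, with $|w|+|f_0|\le C\rho^p$, and let $D\subset E$. Suppose that $(A\varphi+f_0)(\hat z)\ge0$ whenever $\varphi\in\Cc$ and $w-\varphi$ has a global maximum at $\hat z\notin D$. Then for all $n$ and $z$ there is an $n$-step $\eta$ from $z$ under which $a=\one_{D^c}(z')$ and
\[
\int\big(w(z')+ha\,f_0(z')\big)d\eta\ge w(z)-\delta .
\]
\end{Lemma}
\begin{proof}
Let $\phi_1,\dots,\phi_N$ be the functions in \eqref{step}; they are bounded. With $a=\one_{D^c}$, define $G\colon E\to\R^{N+2}$ by
\[
G_i=\phi_i(z)-\phi_i+ha\,A\phi_i\ \ (i\le N),\qquad G_{N+1}=\Lambda_n(z)-\Lambda_n,\qquad G_{N+2}=w+haf_0-w(z).
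\]
It suffices to show that the convex hull of $G(E)$ meets $(-\delta,\delta)^N\times(-\delta,\infty)^2$. Suppose it does not. Separation gives $\lambda\ne0$ with $\lambda_{N+1},\lambda_{N+2}\ge0$ and $\langle\lambda,G\rangle\le-\delta\sum_i|\lambda_i|$ on $E$.

Since $\Lambda_n\ge\rho^{2p}$, the function $G_{N+1}+G_{N+2}$ is bounded above. We may therefore add the same small positive number to $\lambda_{N+1}$ and $\lambda_{N+2}$ and keep $\sup_E\langle\lambda,G\rangle<0$. Dividing by the last component, we find $\gamma,\delta'>0$ and a linear combination $\phi$ of the $\phi_i$ such that $\bar w=w-\phi-\gamma\Lambda_n$ satisfies
\begin{equation}\label{sep}
\bar w-\bar w(z)+ha\,(A\phi+f_0)\le-\delta'\qquad\text{on }E.
\end{equation}
Apply Lemma \ref{L:var} to $\bar w$, with $\eps\le\gamma$ and $\eps\rho(z)<\delta'$. Let $\hat z$ maximize $\bar w-\ell$. Then $\bar w(\hat z)-\bar w(z)\ge-\ell(z)>-\delta'$. If $\hat z\in D$, then $a(\hat z)=0$. If $\hat z\notin D$, the hypothesis gives, at $\hat z$,
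\[
A\phi+f_0\ge-\gamma A\Lambda_n-A\ell\ge\gamma\Lambda_n-\eps\rho\ge0 .
\]
In both cases \eqref{sep} fails at $\hat z$.
\end{proof}

An \emph{$n$-chain} is a sequence $(Z^n_k,a^n_k)_{0\le k\le n}$ that starts from $(z_0,1)$ and has the following property: given its history $\Fc^n_k$ up to $k$, the law of $(Z^n_{k+1},a^n_{k+1})$ is an $n$-step from $Z^n_k$. Such a chain takes finitely many values, so the steps can be chosen with no concern for measurability.

\begin{Lemma}\label{L:limit}
For each $n$ let an $n$-chain be given, and suppose that
\begin{equation}\label{adm}
h\sum_{k=1}^n\P(a^n_k=0,\ Z^n_k\notin E_T)\longrightarrow0 .
\end{equation}
Let $\xi^n$ be an $\R^{\N}$-valued function of the $n$-th chain, and suppose that $(\xi^n)$ is tight. Along a subsequence, the chains can be realized on one probability space, carrying a filtration $(\Gc_s)_{s\in[t_0,T]}$ and a continuous process $Z$, so that the following hold.
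\begin{enumerate}[\upshape(i)]
\item Almost surely, $\xi^n$ converges and $Z^n_{[s]}\to Z_s$ uniformly in $s$. For continuous $F\colon E\to\R$, also $h\sum_{k=1}^{[s]}a^n_kF(Z^n_k)\to\int_{t_0}^sF(Z_r)dr$ uniformly in $s$.
\item The variables $\max_k\rho(Z^n_k)^p$ are uniformly integrable.
\item Limits in probability of $\Fc^n_{[s]}$-measurable variables are $\Gc_s$-measurable. Suppose that $N^n$ is adapted, that $\E[N^n_{k+1}-N^n_k|\Fc^n_k]\le\delta$, and that $N^n_{[s]}\to N_s$ in $L^1$ for $s$ in some set of times. Then $N$ is a $(\Gc_s)$-supermartingale on that set.
\item With the filtration $(\Gc_{s+})$, the process $Z$ belongs to $\Rc(z_0)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Take $n$ so large that $\delta\le h^2$ and $h\sqrt n\le1/2$.

\Step{1}{Size of the chain.} By \eqref{step}, $\Lambda_n(Z^n_k)+(n-k)\delta$ is a nonnegative supermartingale. So $\lambda_n=\max_k\Lambda_n(Z^n_k)$ satisfies $\P(\lambda_n>\lambda)\le C/\lambda$. Since $\rho^{2p}\le\Lambda_n$, this proves (ii).

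\Step{2}{Few steps have $a=0$.} Since $Ae_n=\sqrt n\,e_n$, \eqref{step} gives
\[
(1-h\sqrt n)\,\E[e_n(Z^n_{k+1})]\le\E[e_n(Z^n_k)]+\delta .
\]
Iterating, and using $(1-h\sqrt n)^{-k}\le e^{T^2+kh\sqrt n}$, we get
\[
\P(Z^n_k\in E_T)\le\E[e_n(Z^n_k)]\le e^{T^2}\big(e^{-(n-k)h\sqrt n}+ne^{T\sqrt n-n}\big).
\]
Thus $h\sum_k\P(Z^n_k\in E_T)\to0$. By \eqref{adm}, $\alpha_n=h\sum_{k=1}^n(1-a^n_k)\to0$ in $L^1$.

\Step{3}{Increments.} Fix $j$, let $n\ge j$, and put $\Delta_k=\varphi_j(Z^n_{k+1})-\varphi_j(Z^n_k)$. The functions $\varphi_j$, $A\varphi_j$, $\Gamma\varphi_j$ are bounded. So \eqref{step} and \eqref{chain} give, with $C$ depending on $j$,
\[
|\E[\Delta_k|\Fc^n_k]|+\E[\Delta_k^2|\Fc^n_k]\le Ch,\qquad \E[\Delta_k^4|\Fc^n_k]\le Ch\,\E[\Delta_k^2|\Fc^n_k]+\delta\le Ch^2 .
\]
Burkholder's inequality yields $\E|\varphi_j(Z^n_l)-\varphi_j(Z^n_k)|^4\le C|l-k|^2h^2$. By Kolmogorov's criterion, the linear interpolations of $\varphi_j(Z^n)$ are tight in $C([t_0,T])$.

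\Step{4}{Convergence.} Pass to a subsequence and use Skorokhod's representation. We may then assume that $\xi^n$, $\lambda_n$, $\alpha_n$ and all these interpolations converge a.s. After enlarging the space, we sample each chain from its conditional law given these functions of it.

Almost surely $\sup_n\lambda_n<\infty$. By Lemma \ref{L:Lyap}, all points $Z^n_k(\omega)$ then lie in one compact set. On this set, the metric $\sum_j2^{-j}(1\wedge|\varphi_j(z)-\varphi_j(z')|)$ is uniformly equivalent to that of $E$. Hence $Z^n_{[\cdot]}$ converges uniformly to a continuous path. Together with $\alpha_n\to0$, this gives (i).

\Step{5}{The filtration.} Let $\Gc_s$ be the set of events $B$ for which there are $B_n\in\Fc^n_{[s]}$ with $\P(B\triangle B_n)\to0$. These sets form a filtration. If $\Fc^n_{[s]}$-measurable real variables converge in probability to $H$, then $\{H\le c\}\in\Gc_s$ whenever $\P(H=c)=0$. So $H$ is $\Gc_s$-measurable. For $N$ as in (iii), $s<s'$ and $B\in\Gc_s$,
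\[
\E[(N_{s'}-N_s)\one_B]=\lim_n\E\big[(N^n_{[s']}-N^n_{[s]})\one_{B_n}\big]\le\lim_nn\delta=0 .
\]
This proves (iii). Apply it to $\pm\big(\varphi_j(Z^n_k)-h\sum_{i=1}^ka^n_iA\varphi_j(Z^n_i)\big)$. We find that $M^{\varphi_j}$ is a martingale for $(\Gc_s)$, and by continuity also for $(\Gc_{s+})$. Lemma \ref{L:mart} gives (iv).
\end{proof}

\begin{Remark}\label{R:exist}
By \eqref{maxpr}, Lemma \ref{L:step} applies with $w=f_0=0$ and $D=E_T$. We call the resulting steps free. Chains made of free steps satisfy \eqref{adm}, so $\Rc(z_0)$ is nonempty.
\end{Remark}

Below we write $I^n_k=h\sum_{i=1}^ka^n_if(Z^n_i)$.

\begin{proof}[Proof of Theorem \ref{T:extremal}]
\leavevmode
\Step{1}{Proof of \textup{(i)}.} Lemma \ref{L:step} applies with $w=u$, $f_0=f$ and $D=\{u\le g\}\supset E_T$. Let the chain use these steps up to $\kappa_n=\min\{k\ge0:Z^n_k\in D\}\wedge n$, and free steps afterwards. At most one index has $a^n_k=0$ and $Z^n_k\notin E_T$, so \eqref{adm} holds. By construction,
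\begin{equation}\label{subchain}
u(z_0)\le\E\big[u(Z^n_{\kappa_n})+I^n_{\kappa_n}\big]+n\delta .
\end{equation}
Apply Lemma \ref{L:limit} with $\xi^n=t_0+\kappa_nh$, and call the limit $\tau$. By (iii) of that lemma, $\tau\wedge s$ is $\Gc_s$-measurable, so $\tau$ is a $(\Gc_{s+})$-stopping time.

We claim that $\limsup_nu(Z^n_{\kappa_n})\le g(Z_\tau)$. On $\{\tau<T\}$ this holds because $Z^n_{\kappa_n}\in D$ for large $n$. On $\{\tau=T\}$ it follows from upper semicontinuity and the terminal condition. Fatou's lemma applies in \eqref{subchain} by uniform integrability, and gives $u(z_0)\le\E[Y^g_\tau]\le S(Z)$.

\Step{2}{A supersolution satisfies $v\ge g$.} Suppose that $v(z)<g(z)$, so that $z\notin E_T$. Choose $\eps>0$ and a neighbourhood $U$ of $z$, disjoint from $E_T$, on which $g>v(z)+2\eps$. Let $\zeta$ be a cutoff with $\zeta(z)=1$ that vanishes outside $U$. Put $\gamma=\eps/\Lambda_0(z)$, and take $N\ge0$ with $v+\gamma\Lambda_0+N>v(z)+2\eps$ on $E$. By Lemma \ref{L:var}, there is $\ell\ge0$ in $\Cc$ with $\ell(z)\le\eps$ such that
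\[
v+\gamma\Lambda_0+N(1-\zeta)+\ell
\]
has a minimum point $\hat z$. The minimum is at most $v(z)+2\eps$. Hence $\hat z\in U$ and $v(\hat z)<g(\hat z)$, which contradicts the supersolution property at $\hat z$.

\Step{3}{Proof of \textup{(ii)}.} Use the steps of Lemma \ref{L:step} with $w=-v$, $f_0=-f$ and $D=E_T$. Then \eqref{adm} holds, and $N^n_k=v(Z^n_k)+I^n_k$ has conditional increments at most $\delta$. Let $Q_0=\{t_0\}\cup(Q\cap[t_0,T])$, and apply Lemma \ref{L:limit} with $\xi^n=(N^n_{[q]})_{q\in Q_0}$. The limit $(N_q)_{q\in Q_0}$ is a $(\Gc_q)$-supermartingale with $N_{t_0}=v(z_0)$. By Step 2, $N_q\ge Y^g_q$.

It follows that $\E[Y^g_\tau]\le v(z_0)$ for every $(\Gc_s)$-stopping time with finitely many values in $Q_0$. Every $(\Gc_{s+})$-stopping time is a decreasing limit of such times. Hence $S(Z)\le v(z_0)$.

\Step{4}{Extremality.} By (i), every subsolution is at most $\overline V$. By Theorem \ref{T:direct}, (i) applies to $\overline V^{\,*}$ and gives $\overline V^{\,*}(z_0)\le S(Z)\le\overline V(z_0)$. So $\overline V=\overline V^{\,*}$ is a subsolution, and the supremum is attained. The argument for $\underline V$ is the same.
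\end{proof}

\section{Snell envelope and Markov selections}\label{S:Snell}

For a solution, the two parts of Theorem \ref{T:extremal} may produce different state processes. We now obtain one Markov family that serves for both. Given a continuous function $u$, put
\[
\hat\tau_s=\inf\{r\ge s:u(Z_r)=g(Z_r)\}\wedge T .
\]

\begin{Theorem}\label{T:main}
Assume \textup{(\textbf{A}$_{b,\sigma}$)} and \textup{(\textbf{A}$_{f,g}$)}. For a continuous function $u\colon E\to\R$ of polynomial growth, the following are equivalent.
\begin{enumerate}[\upshape(i)]
\item $u$ is a viscosity solution of \eqref{HJB}.
\item $u$ is the value function of a Markov selection.
\item There is a Markov selection $(P_z)$ such that, for all $z\in E$ and $s\in[t,T]$, the canonical process under $P_z$ satisfies
\begin{equation}\label{Snell}
Y^u_s=\esssup_{\tau\in\Tc_{s,T}}\E[Y^g_\tau|\Fc_s]=\E[Y^g_{\hat\tau_s}|\Fc_s]\qquad\text{a.s.}
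\end{equation}
\end{enumerate}
\end{Theorem}

The work lies in the implication from (i) to (iii). Fix a solution $u$; recall that $u\ge g$, with equality on $E_T$. Let $\Kc(z)$ be the set of $P\in\Pi(z)$ under which $Y^u$ is a supermartingale and
\begin{equation}\label{flat}
\E[Y^u_{\hat\tau_s}]\ge\E[Y^u_s]\qquad\text{for all }s\in[t,T].
\end{equation}
Under such a law, optional sampling and \eqref{flat} give $\E[Y^u_{\hat\tau_s}|\Fc^*_s]=Y^u_s$. Since $Y^u\ge Y^g$, with equality at $\hat\tau_s$, \eqref{Snell} follows. When $Y^u$ is a supermartingale, it suffices to check \eqref{flat} on a dense set of times, because $\E[Y^u_{\hat\tau_s}]\ge\E[Y^u_{\hat\tau_q}]$ for $q\ge s$.

To pass \eqref{flat} to the limit we use, for fixed $s$ and a path $\omega$, the times
\[
\theta_\eps(\omega)=\inf\{r\ge s:(u-g)(\omega_r)\le\eps\}\wedge T .
\]

\begin{Lemma}\label{L:hit}
Let right-continuous processes $Z^n$ converge a.s., uniformly on $[s,T]$, to a state process $Z$. Then $\theta_\eps(Z^n)\to\theta_\eps(Z)$ a.s.\ for all but countably many $\eps>0$. Moreover, $\theta_\eps(Z)\uparrow\hat\tau_s$ as $\eps\downarrow0$.
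\end{Lemma}
\begin{proof}
The process $(u-g)(Z)$ is continuous and nonnegative, vanishes at $T$, and is the uniform limit of $(u-g)(Z^n)$. This gives the last claim. For $0<\eps'<\eps$ it also gives
\[
\theta_\eps(Z)\le\liminf_n\theta_\eps(Z^n)\le\limsup_n\theta_\eps(Z^n)\le\theta_{\eps'}(Z).
\]
So convergence holds at every continuity point of the monotone function $\eps\mapsto\E[\theta_\eps(Z)]$.
\end{proof}

\begin{Proposition}\label{P:nonempty}
The set $\Kc(z_0)$ is nonempty for every $z_0\in E$.
\end{Proposition}
\begin{proof}
Let $D=\{u=g\}$, a closed set containing $E_T$.

\Step{1}{Mixing two steps.} For an $n$-step $\eta$ from $z$, put
\[
d(\eta)=\int\big(u(z')+haf(z')\big)d\eta-u(z).
\]
Fix $\eta^+_{n,z}$ given by Lemma \ref{L:step} for $(u,f,D)$, and $\eta^-_{n,z}$ given by the same lemma for $(-u,-f,E_T)$. Then $d(\eta^+_{n,z})\ge-\delta$ and $d(\eta^-_{n,z})\le\delta$. So some convex combination $\eta^0_{n,z}$ of the two satisfies $|d(\eta^0_{n,z})|\le\delta$.

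Call $z$ \emph{$n$-good} if $\eta^+_{n,z}(a=0)\le\sqrt h$. Each point outside $D$ has a neighbourhood whose points are all $n$-good for large $n$. Indeed, take a cutoff $\zeta$ that equals $1$ on such a neighbourhood and vanishes on $D$. For $z$ in the neighbourhood and $n$ large, \eqref{step} gives
\[
\eta^+_{n,z}(a=0)\le\int(1-\zeta)\,d\eta^+_{n,z}\le h\|A\zeta\|_\infty+\delta\le\sqrt h .
\]

\Step{2}{The supermartingale property.} Let the $n$-chain use $\eta^0_{n,z}$ at $n$-good points and $\eta^-_{n,z}$ elsewhere. Each probability in \eqref{adm} is at most $\sqrt h$, so Lemma \ref{L:limit} gives a limit $Z\in\Rc(z_0)$. The process $N^n_k=u(Z^n_k)+I^n_k$ has conditional increments at most $\delta$. Since $u$ is continuous, $\sup_s|N^n_{[s]}-Y^u_s|\to0$ a.s.\ and in $L^1$. Hence $Y^u$ is a supermartingale, and it remains one in the filtration of $Z$.

\Step{3}{Proof of \eqref{flat}.} Fix $s$, and let $\eps$ be one of the values given by Lemma \ref{L:hit} for the processes $Z^n_{[\cdot]}$. Let $\kappa_n$ be the first $k\ge[s]$ such that $(u-g)(Z^n_k)\le\eps$, or $Z^n_k$ is not $n$-good, or $k=n$. Between $[s]$ and $\kappa_n$ the chain uses $\eta^0$, so
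\[
\E[N^n_{\kappa_n}]\ge\E[N^n_{[s]}]-n\delta .
\]
Almost surely, for large $n$, every $Z^n_k$ with $(u-g)(Z^n_k)>\eps$ is $n$-good. Otherwise the exceptions would accumulate at a point of the path of $Z$ outside $D$, contrary to Step 1. Therefore $\kappa_n=[\theta_\eps(Z^n_{[\cdot]})]$ for large $n$. In the limit, $\E[Y^u_{\theta_\eps(Z)}]\ge\E[Y^u_s]$. Letting $\eps\downarrow0$ gives \eqref{flat}. So the law of $Z$ belongs to $\Kc(z_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Taking $s=t$ shows that (iii) implies (ii). By Theorem \ref{T:direct}, (ii) implies (i). Assume (i). It remains to find a Markov selection with $P_z\in\Kc(z)$ for all $z$.

\Step{1}{Compactness.} Let $z_n\to z$ and $P_n\in\Kc(z_n)$. We show that a subsequence converges to an element of $\Kc(z)$. Take $(\Lambda_i)$ from Lemma \ref{L:Lyap} for the compact set $\{z,z_1,z_2,\dots\}$. Each $\Lambda_i(Z)$ is a nonnegative supermartingale, and $\Lambda_i$ increases with $i$. Hence
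\[
P_n\big(\sup_s\sup_i\Lambda_i(Z_s)>\lambda\big)\le C/\lambda .
\]
So with probability close to one, uniformly in $n$, the path stays in a compact set. Each $\varphi_j(Z)$ has bounded drift and bounded diffusion coefficient, so its laws are tight. By the equivalence of metrics used in Step 4 of Lemma \ref{L:limit}, $(P_n)$ is tight on $\Omega^*$.

Pass to a subsequence and to a Skorokhod representation. The martingale property of $M^{\varphi_j}$ passes to the limit, so the limit law lies in $\Pi(z)$. By \eqref{mom}, the supermartingale property of $Y^u$ also passes to the limit. For $s>t$ and large $n$,
\[
\E^{P_n}[Y^u_{\theta_\eps}]\ge\E^{P_n}[Y^u_{\hat\tau_s}]\ge\E^{P_n}[Y^u_s].
\]
By Lemma \ref{L:hit}, the limit law satisfies \eqref{flat} for $s>t$, and hence for all $s$. Thus $\Kc$ is an upper hemicontinuous correspondence with nonempty compact values. In particular it is measurable.

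\Step{2}{Stability under conditioning.} Let $P\in\Kc(z)$ and $\theta\in\Tc_{t,T}$. By Lemma \ref{L:cond}, the conditional laws lie in $\Pi(Z_\theta)$. The proof of that lemma, with inequalities in place of identities, shows that $Y^u$ is a supermartingale after $\theta$ under almost all of them. For $q\in Q\cap[t,T]$ we have $\E[Y^u_{\hat\tau_q}|\Fc^*_q]=Y^u_q$, and so
\[
\E\big[(Y^u_{\hat\tau_q}-Y^u_q)\one_{\{\theta\le q\}}\,\big|\,\Fc^*_\theta\big]=0 .
\]
Hence almost all conditional laws satisfy \eqref{flat} on a dense set of times, which is enough.

\Step{3}{Stability under pasting.} Let $z'\mapsto P'_{z'}\in\Kc(z')$ be Borel. Let $\bar P$ follow $P\in\Kc(z)$ up to $\theta$, and $P'_{Z_\theta}$ afterwards. We claim that $\bar P\in\Kc(z)$. For any process $N$ and $s\le s'$,
\begin{equation}\label{split}
N_{s'}-N_s=(N_{s'\wedge\theta}-N_{s\wedge\theta})+(N_{s'\vee\theta}-N_{s\vee\theta}).
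\end{equation}
The first term is governed by $P$. Given $\Fc^*_\theta$, the second is governed by $P'_{Z_\theta}$. It follows that each $M^{\varphi_j}$ is a $\bar P$-martingale, so $\bar P\in\Pi(z)$ and \eqref{mom} holds. In the same way, $Y^u$ is a $\bar P$-supermartingale.

Now use \eqref{split} with $N=Y^u$ and $s'=\hat\tau_s$. Under $P$, both terms have nonpositive mean and their sum has mean zero. So the first term has mean zero under $P$, and hence under $\bar P$. The second term vanishes on $\{\hat\tau_s<\theta\}\in\Fc^*_\theta$. On the complement it equals $Y^u_{\hat\tau_{s\vee\theta}}-Y^u_{s\vee\theta}$, which has conditional mean zero under $\bar P$. This proves \eqref{flat} for $\bar P$.

\Step{4}{Selection.} We follow Krylov's procedure, as in \cite[Section 12.2]{SV}. Put $\Kc_0=\Kc$. Let $v_k(z)$ be the maximum of $J_k(z,\cdot)$ on $\Kc_{k-1}(z)$, and let $\Kc_k(z)$ be the set of maximizers. The function $J_k$ is continuous. By the measurable maximum theorem \cite[Theorem 18.19]{AB}, $v_k$ is Borel, and $\Kc_k$ is measurable, has nonempty compact values and admits a Borel selector.

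Suppose that $\Kc_{k-1}$ is stable under conditioning and pasting, and let $P\in\Kc_k(z)$. Its conditional laws $P_\omega$ given $\Fc^*_\theta$ satisfy $J_k(Z_\theta,P_\omega)\le v_k(Z_\theta)$. Pasting $P$ with any Borel selector of $\Kc_k$ gives $\bar P\in\Kc_{k-1}(z)$, and
\[
0\ge J_k(z,\bar P)-J_k(z,P)=\E^P\big[v_k(Z_\theta)-J_k(Z_\theta,P_\omega)\big]\ge0 .
\]
So $P_\omega\in\Kc_k(Z_\theta)$ a.s., and $\bar P\in\Kc_k(z)$. By induction, every $\Kc_k$ has both stability properties.

The sets $\bigcap_k\Kc_k(z)$ are therefore nonempty and stable under conditioning. By Lemma \ref{L:marg} they are singletons $\{P_z\}$. The map $z\mapsto P_z$ is the pointwise limit of Borel selectors of the $\Kc_k$, so it is Borel. It is the required Markov selection.
\end{proof}

\section{Comparison principle and uniqueness}\label{S:unique}

We say that \emph{comparison holds} for $(f,g)$ if $u\le v$ for every subsolution $u$ and every supersolution $v$ in the sense of Definition \ref{D:visc}. By Theorem \ref{T:extremal}, this happens exactly when $\overline V=\underline V$. Consider the following conditions on $b,\sigma$.
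\begin{itemize}
\item[(U1)] For every $(t,\mu)$, all weak solutions of \eqref{MKV} with initial law $\mu$ have the same marginals $\P^{t,\mu}_s$.
\item[(U2)] For every $(t,x,\mu)$, uniqueness in law holds for \eqref{DEC}.
\end{itemize}

\begin{Theorem}\label{T:unique}
Under \textup{(\textbf{A}$_{b,\sigma}$)}, the following are equivalent.
\begin{enumerate}[\upshape(i)]
\item Conditions \textup{(U1)} and \textup{(U2)} hold.
\item For all $f,g$ satisfying \textup{(\textbf{A}$_{f,g}$)} there is a function $\tilde V$ such that $Y^{\tilde V}$ is the Snell envelope of $Y^g$ for every $z$ and every $Z\in\Rc(z)$.
\item Comparison holds for all $f,g$ satisfying \textup{(\textbf{A}$_{f,g}$)}.
\item Comparison holds for $g=0$ and every nonnegative bounded Lipschitz $f$.
\end{enumerate}
In this case $\tilde V=\overline V=\underline V$ is the unique viscosity solution of \eqref{HJB} with polynomial growth. If $|f|+|g|\le C\rho^p$, then \eqref{Snell} holds with $u=\tilde V$ along every state process with $\E[\rho(Z_t)^p]<\infty$, whatever its filtration.
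\end{Theorem}
\begin{proof}
\leavevmode
\Step{1}{Condition \textup{(i)} holds if and only if each $\Pi(z)$ is a singleton.} Under (U1), Remark \ref{R:super} shows that every $Z\in\Rc(z)$ has $\nu=\P^{t,\mu}$ a.s. Then $X$ solves the martingale problem of \eqref{DEC}, and (U2) fixes its law.

Conversely, take the flow of marginals of any weak solution of \eqref{MKV}. The decoupled equation along this flow has continuous coefficients of linear growth, so it has weak solutions. Each of them, paired with the flow, is a state process. If $\Pi(z)$ is a singleton, the flow and the law of the solution are therefore unique.

\Step{2}{Condition \textup{(i)} implies \textup{(ii)} and the final assertions.} Write $\Pi(z)=\{P_z\}$. By Theorem \ref{T:extremal}, $\underline V$ is lower semicontinuous and $\underline V(z)$ is attained. Lemma \ref{L:DPP}, applied to a minimizer, gives $\E^{P_z}[Y^{\underline V}_s]\le\underline V(z)$ for all $s\ge t$. By Lemma \ref{L:cond}, along any state process the conditional law of $Z_{\cdot\vee s}$ given $\Fc_s$ is $P_{Z_s}$. Hence $Y^{\underline V}$ is a supermartingale whenever $\E[\rho(Z_t)^p]<\infty$. Its supremum in absolute value is integrable by \eqref{mom}, and it dominates $Y^g$.

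Let $Z\in\Rc(z)$. Optional sampling gives $\E[Y^g_\tau]\le\underline V(z)$ for stopping times with finitely many values, and continuity of $Y^g$ extends this to all stopping times. Thus $\overline V=\underline V=:\tilde V$. By Theorem \ref{T:extremal}, $\tilde V$ is the unique solution.

The selection given by Theorem \ref{T:main} must be $(P_z)$, so $\E^{P_z}[Y^g_{\hat\tau_t}]=\tilde V(z)$. Conditioning again, we get $\E[Y^g_{\hat\tau_s}|\Fc_s]=Y^{\tilde V}_s$ along every state process as above. Together with the supermartingale property, this is \eqref{Snell}.

\Step{3}{The other implications.} Under (ii), taking expectations at time $t$ gives $S(Z)=\tilde V(z)$ for all $Z\in\Rc(z)$. So $\overline V=\underline V$, which is (iii). Clearly (iii) implies (iv).

Assume (iv), and take $g=0$ and $f=F_k$. Stopping at $T$ is optimal, so $S(Z)=J_k(z,P)$, where $P$ is the law of $Z$. Since $\overline V=\underline V$, this number does not depend on $P\in\Pi(z)$, and it is continuous in $z$. Lemma \ref{L:marg} and Step 1 give (i).
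\end{proof}

The conclusions of \cite{CP} on the original problem now follow with no Lipschitz assumption.

\begin{Corollary}
Assume \textup{(U1)}, \textup{(U2)} and $|f|+|g|\le C\rho^p$. Let $X$ be a weak solution of \eqref{MKV} whose initial law $\mu$ has a finite moment of order $2p$, and put $Z_s=(s,X_s,\P_{X_s})$. Then $Y^{\tilde V}$ is the Snell envelope, the first time at which $\tilde V(Z_s)=g(Z_s)$ is the smallest optimal stopping time, and
\[
\sup_{\tau\in\Tc_{t,T}}\E[Y^g_\tau]=\int_{\R^d}\tilde V(t,x,\mu)\,\mu(dx).
\]
Moreover, for every $z$, every process in $\Rc(z)$ and every $\theta\in\Tc_{t,T}$,
\[
\tilde V(z)=\sup_{\tau\in\Tc_{t,T}}\E\big[Y^g_\tau\one_{\{\tau<\theta\}}+Y^{\tilde V}_\theta\one_{\{\tau\ge\theta\}}\big].
\]
\end{Corollary}
\begin{proof}
The process $Z$ is a state process, so \eqref{Snell} applies. It gives the Snell envelope, the value and the optimality of $\hat\tau_t$. If $\tau$ is optimal, then $\E[Y^g_\tau]=\E[Y^{\tilde V}_t]\ge\E[Y^{\tilde V}_\tau]$. So $\tilde V(Z_\tau)=g(Z_\tau)$ and $\tau\ge\hat\tau_t$. In the last identity, ``$\le$'' is Lemma \ref{L:DPP}. The reverse inequality holds because the integrand is at most $Y^{\tilde V}_{\tau\wedge\theta}$.
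\end{proof}

\begin{Corollary}\label{C:lip}
Let $b,\sigma$ be continuous, and Lipschitz in $(x,\mu)$ uniformly in $t$. Then comparison holds. In particular, under the assumptions of \cite[Theorem 6.1]{CP}, the extended value function is the only viscosity solution in the sense of \cite{CP} that has polynomial growth.
\end{Corollary}
\begin{proof}
Conditions (U1) and (U2) are classical for Lipschitz coefficients; see \cite[Propositions 2.1, 2.2]{CP}. The extended state process of \cite{CP}, with its Brownian filtration, belongs to $\Rc(z)$. So the extended value function of \cite{CP} is our $\tilde V$. Now use Theorem \ref{T:unique} and Remark \ref{R:test}.
\end{proof}

\begin{Remark}
If $\sigma\sigma^T$ is everywhere invertible, then \textup{(U2)} holds by \cite[Theorems 7.2.1, 10.2.2]{SV}. Comparison for all rewards is then equivalent to \textup{(U1)}.

For example, let $\sigma=\sigma(t,x)$ be bounded, continuous and uniformly elliptic, and let $b=\int\beta(t,x,y)\mu(dy)$ with $\beta$ bounded and continuous. Then \textup{(U1)} follows from the entropy argument of \cite{Lac}. By Girsanov's theorem, two solutions with the same initial law and marginals $\nu,\nu'$ have relative entropy at most $C\int_t^s\|\nu_r-\nu'_r\|_{TV}^2dr$ on $[t,s]$. The inequalities of Pinsker and Gronwall give $\nu=\nu'$. This class contains equations that have no strong solution \cite{Bar}.
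\end{Remark}

We close with two examples in dimension one. The first shows that (U2) is needed.

\begin{Proposition}\label{P:dec}
There are bounded continuous $b,\sigma$ such that \eqref{MKV} has a pathwise unique strong solution for all initial data, while \eqref{HJB} with $f=0$ and $g(z)=x$ has no continuous viscosity solution of polynomial growth.
\end{Proposition}
\begin{proof}
Let $\sigma=0$ and $\psi(y)=(1-|y|)^+$. Put $b(x,\mu)=0$ for $x\le0$, and
\[
b(x,\mu)=\psi(x)\,x\,\big(x^2+\mu(\psi)\big)^{-1/4}\qquad\text{for }x>0 .
\]
Then $0\le b\le\psi(x)\sqrt{x^+}\le\psi(x)$, and $b$ is continuous. Every solution of \eqref{MKV} satisfies $e^{-T}\psi(\xi)\le\psi(X_s)\le e^T\psi(\xi)$. If $\mu(\psi)=0$, the only solution is the constant one. If $\mu(\psi)>0$, then $\P_{X_s}(\psi)\ge c:=e^{-T}\mu(\psi)$. Replacing $\P_{X_s}(\psi)$ by $\P_{X_s}(\psi)\vee c$ gives a Lipschitz equation whose solutions obey the same bounds. So the two equations have the same solutions, and \eqref{MKV} is strongly well-posed.

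Now take $t=0$ and $\mu=\delta_1$. The flow is constant, and \eqref{DEC} reads $\dot X=\psi(X)\sqrt{X^+}$. Its solution is unique for $x\ne0$, so $\overline V=\underline V=X_T$ at such points. This value equals $x$ for $x<0$, and tends to $\tanh^2(T/2)>0$ as $x\downarrow0$. By Theorem \ref{T:extremal}, a solution would lie between $\underline V$ and $\overline V$, so it could not be continuous.
\end{proof}

The second example shows that Theorem \ref{T:main} fails if only deterministic flows are allowed. It uses a continuous vector field with many continuous flows. This device is due to Beck, and Crandall and Lions \cite{CL} used it to show nonuniqueness for first-order equations.

\begin{Proposition}\label{P:random}
Let $\gamma\in(0,1)$ and $T=2$. There are bounded coefficients, Lipschitz in $t$, independent of $x$ and $\gamma$-H\"older in $\mu$, and bounded Lipschitz rewards, with the following properties at $z_0=(0,0,\delta_0)$.
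\begin{enumerate}[\upshape(i)]
\item $S(Z)=4$ for every $Z\in\Rc(z_0)$ whose flow of measures is deterministic.
\item Equation \eqref{HJB} has bounded continuous solutions $u_\kappa$, $\kappa\ge0$, such that $u_0(z_0)=4$ and $u_\kappa(z_0)$ is strictly increasing in $\kappa$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Let $\mathsf C\subset[0,1]$ be the symmetric Cantor set with ratio $\vartheta$, where $2\vartheta^{1-\gamma}<1$. Let $\mathsf c$ be its Cantor function, extended by constants to $\R$, and put $\beta=1\wedge\mathrm{dist}(\cdot,\mathsf C)^\gamma$. By the choice of $\vartheta$, $1/\beta$ is locally integrable. For $\lambda\ge0$ define
\[
H_\lambda(a)=\int_0^a\frac{dy}{\beta(y)}+\lambda\,\mathsf c(a),\qquad \Theta^\lambda_r(a)=H_\lambda^{-1}\big(H_\lambda(a)+r\big).
\]
Each $\Theta^\lambda$ is a flow, and $\Theta$ is continuous in $(\lambda,r,a)$. The set $\mathsf C$ is Lebesgue null and $\beta$ vanishes on it, so
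\[
\int_0^r\beta(\Theta^\lambda_q(a))dq=\int_a^{\Theta^\lambda_r(a)}\beta\,dH_\lambda=\Theta^\lambda_r(a)-a .
\]
Thus all these flows solve $\dot a=\beta(a)$. Since $\mathsf c>0$ on $(0,\infty)$, $\Theta^\lambda_r(0)$ is strictly decreasing in $\lambda$ for $r>0$.

Write $\bar\mu$ for the mean of $\mu$, and set
\[
\sigma=(1-t)^+,\qquad b=(t-1)^+\beta(\bar\mu),\qquad f=2+\tanh(x-\bar\mu)\tanh\bar\mu,\qquad g=0 .
\]
Stopping at $T$ is always optimal. For $Z\in\Rc(z_0)$, the process $X_s-\bar\nu_s$ is a continuous local martingale with deterministic quadratic variation, so it is centred Gaussian. If $\nu$ is deterministic, then $\E[f(Z_s)]=2$. This proves (i).

Given $\kappa\ge0$ and $z=(t,x,\mu)$, put
\[
B_s=x-\bar\mu+\int_t^s(1-r)^+dW_r,\qquad r_s=\int_t^s(r-1)^+dr,\qquad a_s=\Theta^{\kappa B_s^-}_{r_s}(\bar\mu),\qquad X_s=B_s+a_s .
\]
Let $\nu_s$ be the translate with mean $a_s$ of the convolution of $\mu$ with the law of $B_s-B_t$. Up to time $1$ the process $a$ is constant, and after time $1$ the process $B$ is constant. Hence $(s,X_s,\nu_s)$ belongs to $\Rc(z)$. By the strong Markov property of $B$ and the flow property of $\Theta^\lambda$, these laws form a Markov selection. Its value function $u_\kappa(z)=\E\int_t^2f(Z_s)ds$ is bounded and continuous, so it is a solution by Theorem \ref{T:main}. Finally,
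\[
u_\kappa(z_0)=4+\int_1^2\E\Big[\tanh(B_1)\,\tanh\Theta^{\kappa B_1^-}_{(s-1)^2/2}(0)\Big]ds .
\]
This equals $4$ for $\kappa=0$. The integrand does not depend on $\kappa$ on $\{B_1\ge0\}$, and it is strictly increasing in $\kappa$ on $\{B_1<0\}$. This proves (ii).
\end{proof}

\end{document}
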